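# The Optimal Model Error of Local Wall Laws for Stokes Flow over Arbitrary Rough Walls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Navier slip condition with a locally computed slip amount can reproduce two-dimensional Stokes flow over a rough wall. The wall is only required to lie in a layer of thickness $\epsilon$. It need not be periodic, ergodic, a graph, or of bounded slope. We construct a heterogeneous multiscale method (HMM) whose micro problems have width $O(\delta)$ and whose interior model error is $O(\epsilon^2+\epsilon^4/\delta^3)$ for every such wall. For $\delta\ge\epsilon^{2/3}$ this is the second-order accuracy known for periodic walls. We then prove that the rate is optimal: no reflection-invariant rule that predicts the slip amount from the geometry within distance $\delta$, learned or not, does better in the worst case. We also bound the model error of the concurrent HMM of Carney and Engquist on arbitrary walls.

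## 1 Introduction

A *wall law* replaces a rough boundary by a smooth one and modifies the boundary condition to compensate. For roughness of size $\epsilon$, keeping the no-slip condition costs an error $O(\epsilon)$. The purpose of the *Navier slip* condition is to remove this error.

The existing justifications rely on some form of repetition in the wall. For periodic walls, a cell problem gives a slip constant for which the error is $O(\epsilon^{3/2})$ in $L^2$ and $O(\epsilon^2)$ away from the wall [1, 15]. Basson and Gérard-Varet obtained $o(\epsilon)$ for stationary random walls [2]. Rates for random or quasi-periodic walls were proved in [9, 10, 12]. Without such structure, large-scale regularity estimates are available [13], but a slip *constant* cannot be expected to exist; see [10] and [12, Remark 1.5].

Carney and Engquist [4] used the HMM framework [5] to avoid these assumptions. They solve small flow problems along the wall and take the ratio of mean velocity to mean shear as a variable *slip amount*. Their analysis covers periodic roughness. Ström, Tornberg and Öktem [20] accelerate this method with a neural operator and estimate the additional error caused by learning. Their case for a cheap micro solver rests on the *model error*, which remains when the micro problems are solved exactly. They point out that this error has not been analyzed in general [20, Section 5.2].

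This leaves two questions. Does a locally computed slip amount improve on no-slip for every wall? And how accurate can such a law be, however good the micro solver is?

### 1.1 Outline and Contributions

We answer both questions in two dimensions.

- **A wall law for every wall** (Theorem 4.3). Micro problems of width $O(\delta)$ give a slip amount with interior error $O(\epsilon^2+\epsilon^4/\delta^3)$. The macroscopic domain may be curved, and the constant does not depend on the wall. The $L^2$ rate $\epsilon^{3/2}$ is also recovered, and both bounds extend to stationary Navier–Stokes flow with small data.
- **The concurrent method** (Theorem 4.6). With Dirichlet micro problems that cover the wall, and a clipped slip amount, the method of [4, 20] has error $O(\epsilon\delta+\epsilon\sqrt{\epsilon/\delta})$ on every wall.
- **Optimality** (Theorem 5.2). Among all reflection-invariant rules that read the geometry within distance $\delta$, the best worst-case error is comparable to $\epsilon^2+\epsilon^4/\delta^3$.

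The exponent three comes from *transpiration*. A change of texture pushes fluid through the smooth wall, which a slip law forbids. Two patches of texture then interact with a sign that no slip function can produce.

Several tools are borrowed. The reduction to the rough layer by a Dirichlet-to-Neumann operator follows [10], and we split that operator in the manner of Ewald summation. Modified cell problems and filters with vanishing moments are established remedies for resonance errors [7, 11]. Localization by repeated cutoffs is used in [19], and in [6] for complex boundaries, where it produces a finite element basis and no wall law. Transpiration is modeled in [18]. The sign constraint is a form of reflection positivity, as in the attraction between mirror images in [17].

Section 2 defines the method, and Section 3 reduces the flow problems to the smooth wall. Section 4 proves the upper bounds and Section 5 the lower bound. Three technical proofs are in the Appendix.

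## 2 A Multiscale Method for Arbitrary Walls

### 2.1 The Rough-Wall Problem

Let $\Omega_0$ be a bounded, connected, smooth planar domain with at least two boundary components, or the periodic channel $(\mathbb R/\mathbb Z)\times(0,1)$. Let $\Gamma_0$ be one boundary component, the bottom in the case of the channel. We write $s$ for arclength on $\Gamma_0$, $t$ for the unit tangent with $\Omega_0$ on its left, $\nu$ for the outward normal, and $r$ for the signed distance in the direction $\nu$.

**Setting 1.** Fix $\theta\in(0,1)$. An *admissible wall* $\Gamma_\epsilon$ is a simple closed Lipschitz curve in $\{\theta\epsilon\le r\le\epsilon\}$ that separates $r=0$ from $r=2\epsilon$. The domain $\Omega_\epsilon$ is obtained by extending $\Omega_0$ up to $\Gamma_\epsilon$.

No bound on the Lipschitz character is assumed. Let $g$ be smooth data on $\partial\Omega_0\setminus\Gamma_0$ with zero total flux. The resolved flow solves

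$$-\Delta u_\epsilon+\nabla p_\epsilon=0,\quad \nabla\cdot u_\epsilon=0\ \text{ in }\Omega_\epsilon,\qquad u_\epsilon=0\ \text{ on }\Gamma_\epsilon,\qquad u_\epsilon=g\ \text{ on }\partial\Omega_0\setminus\Gamma_0. \tag{2.1}$$

We write $D(u)$ for the symmetric gradient and $\sigma(u)=2D(u)-pI$ for the stress. Fields on $\Gamma_0$ are written in components $(v_t,v_\nu)$, and $e=(1,0)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Gamma_0)$. We fix a compact set $\omega\subset\Omega_0$.

Throughout, $\delta\le c_0$ and $\epsilon\le c_0\delta$ for a small constant $c_0$. Constants may depend on $\Omega_0,\omega,g,\theta$ and the filter $K$ below. They never depend on the wall or on the scales $\epsilon,\delta,\ell$.

### 2.2 Macro Problem

For a bounded measurable slip amount $\alpha\ge0$, let $u_\alpha$ be the Stokes flow in $\Omega_0$ with

$$u_\alpha+\alpha\,(t\cdot\partial_\nu u_\alpha)\,t=0\ \text{ on }\Gamma_0,\qquad u_\alpha=g\ \text{ on }\partial\Omega_0\setminus\Gamma_0. \tag{2.2}$$

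That is, $u_\alpha$ minimizes $\int_{\Omega_0}|\nabla u|^2+\int_{\Gamma_0}u_t^2/\alpha$ among divergence-free fields with data $g$ and with $u_\nu=0$ on $\Gamma_0$. Where $\alpha=0$ we require $u_t=0$. The case $\alpha\equiv0$ is the smooth no-slip flow $u_0$.

### 2.3 Micro Problem

In the layer $S=\{0<r<2\epsilon\}$ we use stream functions, with $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$. Set

$$X=\{\psi\in H^2(S):\psi=0\text{ outside }\Omega_\epsilon\},\qquad a_S(\psi,\phi)=2\int_S D(\operatorname{curl}\psi):D(\operatorname{curl}\phi).$$

The traces of the stream function and of the velocity on $\Gamma_0$ are

$$T_0\psi=\psi|_{r=0},\qquad T\psi=(T_t\psi,T_\nu\psi)=(-\partial_r\psi,\partial_s\psi)|_{r=0}.$$

The fluid above the layer acts on it, to leading order, through $L=2|\partial_s|$:

$$Lv(s)=\mathrm{p.v.}\!\int G(z)\bigl(v(s)-v(s-z)\bigr)dz,\qquad G(z)=\frac{2\pi}{|\Gamma_0|^2\sin^2(\pi z/|\Gamma_0|)}.$$

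Fix a smooth even cutoff $0\le\zeta\le1$ that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Define $L_\delta$ by the same formula with $G$ replaced by

$$J(z)=\zeta(z/\delta)\bigl(G(z)+c_\delta\bigr),$$

where $0<c_\delta\lesssim\delta^{-2}$ is fixed by $\int(G-J)=0$. Both operators act componentwise.

The operator $L_\delta$ is nonnegative and has range $\delta$, with $|J|\lesssim z^{-2}$ and $|J'|\lesssim|z|^{-3}$. The remainder $\kappa=L-L_\delta$ is convolution with the smooth function $J-G$, so

$$\kappa1=0,\qquad \|\partial_s^j\kappa\|_{L^p\to L^p}\lesssim\delta^{-1-j}\quad(1\le p\le\infty). \tag{2.3}$$

For $s_0\in\Gamma_0$, let $X_{s_0}$ consist of the elements of $X$ supported over $|s-s_0|\le15\delta$. The *micro problem* is to find $\psi\in X_{s_0}$ with

$$B_\delta(\psi,\phi):=a_S(\psi,\phi)+\langle L_\delta T\psi,T\phi\rangle=\langle e,T\phi\rangle\qquad\text{for all }\phi\in X_{s_0}. \tag{2.4}$$

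Its velocity $\chi=\operatorname{curl}\psi$ is a Stokes flow in a domain of size $O(\delta)\times O(\epsilon)$. The shear stress on top of that domain is $1-L_\delta\chi_t$.

### 2.4 Compression Operator

**Setting 2.** The filter $K$ is even, has integral one, and has vanishing moments of orders $1,\dots,q-1$, where $q\ge2$. It can be written as $K=K_+^2-K_-^2$ with $K_\pm\in C_c^\infty(-1,1)$ and $\theta\int K_+^2>\int K_-^2$. We put $K_\ell=\ell^{-1}K(\cdot/\ell)$, where, for a sufficiently large constant $C_0$,

$$C_0\epsilon\le\ell\le C_0\,\delta\,(\epsilon/\delta)^{2/q}.$$

We take $c_0$ so small that $\ell\le\delta$. For $q=2$ one can choose $K_-=0$, and then every $\theta$ is allowed. Any smooth filter of higher order is allowed once $\theta$ is close to one, which means placing $\Gamma_0$ a few roughness heights from the wall.

As in [4, 20], the slip amount is mean velocity divided by mean shear:

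$$\alpha(s)=\frac{(K_\ell*\chi_t)(s)}{\bigl(K_\ell*(1-L_\delta\chi_t)\bigr)(s)}. \tag{2.5}$$

Here $\chi$ comes from a micro problem with $|s-s_0|\le\delta/2$. The method therefore needs $O(1/\delta)$ independent micro solves and one macro solve.

One may also take $s_0=s$ for every $s$. Then $\alpha$ is still measurable, being the limit of the values obtained by rounding the windows outwards to finer and finer dyadic grids.

## 3 Reduction to the Smooth Wall

### 3.1 Energy Forms on the Rough Layer

All stream functions below belong to $\widehat X=\{\psi\in H^2(S):\psi=0\text{ for }r>\epsilon\}$. Put $\|\psi\|_X=\|\nabla^2\psi\|_{L^2(S)}$, and write $\|\psi\|_{X(I)}$ when the integral is restricted to $s$ in an arc $I$. Integration along normals gives

$$\begin{gathered}\epsilon^{-2}\|\psi\|_{L^2(S)}+\epsilon^{-1}\|\nabla\psi\|_{L^2(S)}+\epsilon^{-3/2}\|T_0\psi\|\lesssim\|\psi\|_X,\\ \|T\psi\|^2\le(1+C\epsilon)\,\epsilon\,\|\psi\|_X^2.\end{gathered} \tag{3.1}$$

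These bounds also hold over every arc. Extending by zero to a fixed collar gives $\|T\psi\|_{H^{1/2}}\lesssim\|\psi\|_X$.

For $v\in H^{1/2}(\Gamma_0)^2$ with zero flux, let $Pv$ be the Stokes flow in $\Omega_0$ with data $v$ on $\Gamma_0$ and zero elsewhere. Its traction $\Lambda v$ satisfies $\langle\Lambda v,v'\rangle=2\int_{\Omega_0}D(Pv):D(Pv')$.

**Lemma 3.1.** *For data with zero flux, $|\langle(\Lambda-L)v,v'\rangle|\lesssim\|v\|\|v'\|$.*

*Proof.* See Section 7.1. ∎

Define the forms $A$ and $B$ like $B_\delta$ in (2.4), with $\Lambda$ and $L$, respectively, in place of $L_\delta$. For a smooth function $f(s)$, set

$$[f]=\epsilon\|f\|_\infty+\epsilon\|f'\|_\infty+\epsilon^2\|f''\|_\infty.$$

**Lemma 3.2.** *Each form $\mathcal B\in\{A,B,B_\delta\}$ is uniformly bounded on $\widehat X$ and satisfies*

$$\mathcal B(\psi,\psi)\ge(1-C\epsilon/\delta)\|\psi\|_X^2,\qquad |\mathcal B(f\psi,\phi)-\mathcal B(\psi,f\phi)|\lesssim[f]\,\|\psi\|_X\|\phi\|_X.$$

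*Proof.* See Section 7.2. ∎

In particular, (2.4) is well posed. For $F\in L^2(\Gamma_0)^2$, define $\mathcal MF,\mathcal QF\in X$ by

$$B(\mathcal MF,\phi)=B_\delta(\mathcal QF,\phi)=\langle F,T\phi\rangle\qquad\text{for all }\phi\in X.$$

By (3.1), $\mathcal M$ and $\mathcal Q$ have norm $O(\epsilon^{1/2})$. The operators $M=T\mathcal M$ and $Q=T\mathcal Q$ are symmetric, have norm $O(\epsilon)$, and satisfy

$$M=Q-Q\kappa M=Q-M\kappa Q. \tag{3.2}$$

The corresponding operator for the slip law is $R_\alpha=(L+1/\alpha)^{-1}$. Its norm on $L^2$ is at most $\sup\alpha$.

### 3.2 Traces of the Two Flows

Let $F_0=-\sigma(u_0)\nu$, and let $\tau$ be its tangential component. Extend $u_0$ by zero and put $w=u_\epsilon-u_0$.

**Lemma 3.3.** *If $0\le\alpha\lesssim\epsilon$, then $\nabla w$ and $\nabla(u_\alpha-u_0)$ are $O(\epsilon^{1/2})$ in $L^2$, and*

$$\|w-M(\tau,0)\|+\|u_\alpha-(R_\alpha\tau,0)\|\lesssim\epsilon^2.$$

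*Proof.* The solid part of $S$ is connected and encircles $\Gamma_0$. Hence every divergence-free field in $H_0^1(\Omega_\epsilon)^2$ has a stream function in $X$. Conversely, each $\phi\in X$ extends by $PT\phi$ to such a field.

The stream function $\psi$ of $w$ therefore satisfies $A(\psi,\phi)=\langle F_0,T\phi\rangle$. This gives the energy bound and $\|T\psi\|\lesssim\epsilon$. By Lemma 3.1 and $T_\nu\phi=(T_0\phi)'$,

$$|B(\psi-\mathcal M(\tau,0),\phi)|\lesssim\|T\psi\|\|T\phi\|+\|T_0\phi\|\lesssim\epsilon^{3/2}\|\phi\|_X.$$

The first trace estimate follows from (3.1).

Next, $u_\alpha-u_0=P(v,0)$, where

$$\int_{\Omega_0}\nabla P(v,0):\nabla P(v',0)+\langle v/\alpha,v'\rangle=\langle\tau,v'\rangle.$$

Taking $v'=v$ gives the energy bound and $\|v\|\lesssim\epsilon$. The first term differs from $\langle\Lambda(v,0),(v',0)\rangle$ by an integral of $vv'$ against the curvature. So $(L+1/\alpha)v=\tau+O(\epsilon)$ in $L^2$, and we apply $R_\alpha$. ∎

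Errors in $\Omega_0$ are recovered by duality. Let $z$ be the no-slip Stokes flow with force $\Phi$, where $\|\Phi\|_{L^2(\Omega_0)}\le1$, and put $F=-\sigma(z)\nu$. Then

$$\int_{\Omega_0}\Phi\cdot(u_\epsilon-u_\alpha)=\langle F,u_\epsilon-u_\alpha\rangle. \tag{3.3}$$

Stokes regularity [8, Chapter IV] bounds $F$ in $H^{1/2}$. If $\Phi$ is supported in $\omega$, it bounds $F$ in every $C^k$.

## 4 Error Analysis

We first show that the micro problems approximate $Qe$, and then that (2.5) is positive. Finally we compare $M$ with $R_\alpha$.

### 4.1 Localization Estimates

A *layer space* is a closed subspace of $\widehat X$ that is invariant under multiplication by smooth functions of $s$. Both $X$ and $X_{s_0}$ are examples, and $\mathcal Q$ is defined on any layer space as above. Two layer spaces *agree over* an arc if they have the same elements supported over it. We write $cI$ for the concentric dilation of an arc $I$.

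**Lemma 4.1.** *The following hold for all layer spaces.*

1. $\|f\mathcal QF-\mathcal Q(fF)\|_X\lesssim\epsilon^{1/2}[f]\|F\|$ *and* $\|fQF-Q(fF)\|\lesssim\epsilon[f]\|F\|$.
2. *If $|I|\ge\epsilon$, then $\|\mathcal QF\|_{X(I)}\lesssim(\epsilon|I|)^{1/2}\|F\|_\infty$. If $F=0$ on $2I$, the bound improves by a factor $\epsilon/|I|$.*
3. *If $|I|\ge\delta$ and two layer spaces agree over the $12\delta$-neighborhood of $I$, their solution operators satisfy*
$$\|\mathcal Q'e-\mathcal Q''e\|_{X(I)}\lesssim(\epsilon/\delta)^4(\epsilon|I|)^{1/2}.$$

*Proof.* (1) Since $T(f\phi)=fT\phi+(0,f'T_0\phi)$, Lemma 3.2 and (3.1) give

$$B_\delta(f\mathcal QF,\phi)=\langle fF,T\phi\rangle+O\bigl(\epsilon^{1/2}[f]\|F\|\|\phi\|_X\bigr).$$

Now use coercivity and take traces.

(2) The part of $F$ on $2I$ is covered by the norm of $\mathcal Q$. For $j\ge1$, let $F_j$ be the part on $2^{j+1}I\setminus2^jI$. Choose $\eta_j$ equal to one on $I$ and supported in $2^jI$, with $[\eta_j]\lesssim\epsilon/(2^j|I|)$. Since $\eta_jF_j=0$, part (1) gives

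$$\|\mathcal QF_j\|_{X(I)}\lesssim\epsilon^{3/2}(2^j|I|)^{-1/2}\|F\|_\infty.$$

Sum over $j$.

(3) Let $\psi$ be the difference, and let $I_j$ be the $j\delta$-neighborhood of $I$. Take cutoffs at scale $\delta$ such that $\eta=1$ on $I$ with support in $I_1$, and $\tilde\eta=1$ on $I_2$ with support in $I_3$. The function $\eta^2\psi$ belongs to both spaces, and $L_\delta$ has range $\delta$. Hence $B_\delta(\tilde\eta\psi,\eta^2\psi)=B_\delta(\psi,\eta^2\psi)=0$. Lemma 3.2 then yields

$$\|\eta\psi\|_X^2\lesssim(\epsilon/\delta)\|\tilde\eta\psi\|_X\|\eta\psi\|_X,$$

so $\|\psi\|_{X(I)}\lesssim(\epsilon/\delta)\|\psi\|_{X(I_3)}$. Apply this four times and finish with (2). ∎

### 4.2 Bounds for the Slip Amount

Define global counterparts of the quantities in (2.5):

$$m=(Qe)_t,\qquad \bar m=K_\ell*m,\qquad \alpha_*=\frac{\bar m}{1-L_\delta\bar m}.$$

**Lemma 4.2.** *The functions $\alpha$ and $\alpha_*$ are comparable to $\epsilon$, and*

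$$|\partial_s^j\alpha_*|\lesssim\epsilon\ell^{-j},\qquad|\alpha-\alpha_*|\lesssim\epsilon^4/\delta^3.$$

*If $K_-=0$, then $\theta\epsilon/2\le\bar m\le2\epsilon$.*

*Proof.* Fix $s$. Let $f=\ell^{-1/2}K_\pm((s-\cdot)/\ell)$, and let $\eta$ be the indicator of $[s-2\ell,s+2\ell]$. Write $Q_{tt}$ for the tangential block of $Q$. Parts (2) and (1) of Lemma 4.1 give, in turn,

$$\langle f^2,m\rangle=\langle f^2,Q_{tt}\eta\rangle+O(\epsilon^2/\ell)=\langle f,Q_{tt}f\rangle+O(\epsilon^2/\ell).$$

Moreover,

$$\langle f,Q_{tt}f\rangle=\max_{\psi\in X}\ 2\langle f,T_t\psi\rangle-B_\delta(\psi,\psi).$$

By (3.1) and Lemma 3.2, this is at most $\epsilon\|f\|^2+C\epsilon^2/\ell$. The trial function $\psi=\frac12f(s)(\theta\epsilon-r)_+^2$ has $T_t\psi=\theta\epsilon f$ and $B_\delta(\psi,\psi)=\theta\epsilon\|f\|^2+O(\epsilon^2/\ell)$. Therefore

$$\theta\int K_+^2-\int K_-^2-\frac{C\epsilon}{\ell}\ \le\ \frac{\bar m}{\epsilon}\ \le\ \int K_+^2+\frac{C\epsilon}{\ell}.$$

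The kernel $L_\delta K_\ell$ is supported in $|z|\le2\delta$ and is bounded by $C(\ell^2+z^2)^{-1}$. By Lemma 4.1(2), $\int_I|m|\lesssim\epsilon|I|$ whenever $|I|\ge\epsilon$. Hence $|L_\delta\bar m|\lesssim\epsilon/\ell$. For large $C_0$ this proves the bounds on $\bar m$ and $\alpha_*$. Each derivative of the kernels costs a factor $\ell^{-1}$.

Finally, Lemma 4.1(3) gives

$$\|\chi_t-m\|_{L^2(s-2\delta,s+2\delta)}\lesssim\epsilon\delta^{1/2}(\epsilon/\delta)^4.$$

We have $\|K_\ell\|\lesssim\epsilon^{-1/2}$ and $\|L_\delta K_\ell\|\lesssim\epsilon^{-3/2}$. So the numerators of $\alpha$ and $\alpha_*$ differ by $O(\epsilon(\epsilon/\delta)^{7/2})$, and the denominators by $O((\epsilon/\delta)^{7/2})$. ∎

### 4.3 The Model Error

The micro problems omit the long-range operator $\kappa$, whose effect is of order $\epsilon^2/\delta$. The next proof shows that the macro problem restores this effect, up to the much smaller error $\epsilon^4/\delta^3$.

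**Theorem 4.3.** *In Settings 1 and 2, the slip amount (2.5) satisfies*

$$\|u_\epsilon-u_\alpha\|_{L^2(\omega)}\le C\Bigl(\epsilon^2+\frac{\epsilon^4}{\delta^3}\Bigr)$$

*for every admissible wall. If $q=2$ and $\delta\ge\epsilon^{3/4}$, then also $\|u_\epsilon-u_\alpha\|_{L^2(\Omega_0)}\le C\epsilon^{3/2}$.*

*Proof.* The resolvent identity and Lemma 4.2 give $\|R_\alpha-R_{\alpha_*}\|\lesssim\epsilon^4/\delta^3$. Put $v=R_{\alpha_*}\tau$. By Lemma 3.3 and (3.3), it suffices to estimate

$$\mathcal I=\langle F,M(\tau,0)\rangle-\langle F_t,v\rangle.$$

Assume first that $F$ is bounded in $C^q$.

*Step 1: an exact identity.* Let $R^\delta=(L_\delta+1/\alpha_*)^{-1}$ and $W=Q_{tt}-R^\delta$. The definition of $\alpha_*$ says that $R^\delta1=\bar m$. Thus $W$ is symmetric and

$$W1=m-K_\ell*m,\qquad\|Wf-fW1\|\lesssim\epsilon[f]. \tag{4.1}$$

For $Q_{tt}$, the commutator bound is Lemma 4.1(1). For $R^\delta$, it follows from $R^\delta f-fR^\delta=R^\delta(fL_\delta-L_\delta f)R^\delta$ and (7.1).

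Introduce the modified loads

$$\tilde\tau=\tau-\kappa v,\qquad\tilde F=F+F^1,\qquad F^1=-\kappa MF.$$

Then $v=R^\delta\tilde\tau$, and $MF=Q\tilde F$ by (3.2). In the expression

$$\mathcal I=\langle(MF)_t,\tilde\tau+\kappa v\rangle-\langle\tilde F_t+\kappa(MF)_t,v\rangle,$$

the two terms containing $\kappa$ cancel. We obtain

$$\mathcal I=\langle\tilde F_t,W\tilde\tau\rangle+\langle\tilde F_\nu,T_\nu\mathcal Q(\tilde\tau,0)\rangle. \tag{4.2}$$

*Step 2: regularity of the loads.* Test $(L+1/\alpha_*)v=\tau$ with $(\pm v-c)_+$, where $c=\|\tau\|_\infty\sup\alpha_*$. This gives $\|v\|_\infty\lesssim\epsilon$. By (2.3),

$$\|\partial_s^j\tilde\tau\|_\infty\lesssim1+\epsilon\delta^{-1-j},\qquad[\tilde\tau]\lesssim\epsilon+\epsilon^2/\delta^2,\qquad\|\partial_s^jF^1_t\|\lesssim\epsilon\delta^{-1-j}.$$

The normal component is smaller. Since $F^1_\nu=-\partial_s\kappa\,T_0\mathcal MF$ and $\|T_0\mathcal MF\|\lesssim\epsilon^2$, we have $\|\partial_sF^1_\nu\|\lesssim\epsilon^2/\delta^3$.

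*Step 3: the two terms of (4.2).* After integration by parts, the normal term is at most

$$\|\partial_s\tilde F_\nu\|\,\|T_0\mathcal Q(\tilde\tau,0)\|\lesssim(1+\epsilon^2/\delta^3)\,\epsilon^2.$$

Write the tangential term as $\langle WF_t,\tilde\tau\rangle+\langle F_t^1,W\tilde\tau\rangle$. By (4.1), it equals

$$\langle\tilde F_t\tilde\tau,W1\rangle+O\bigl(\epsilon[F_t]+\epsilon[\tilde\tau]\|F_t^1\|\bigr)=\langle\tilde F_t\tilde\tau,W1\rangle+O(\epsilon^2+\epsilon^4/\delta^3).$$

Move the filter onto $\tilde F_t\tilde\tau$ and use its vanishing moments:

$$|\langle\tilde F_t\tilde\tau,W1\rangle|\lesssim\|m\|\,\ell^q\,\|\partial_s^q(\tilde F_t\tilde\tau)\|\lesssim\epsilon\ell^q\bigl(1+\epsilon\delta^{-1-q}\bigr).$$

Since $\ell^q\lesssim\epsilon^2\delta^{q-2}$, this proves the first assertion.

*Step 4: the global bound.* Now $\ell=C_0\epsilon$, and $F$ is only bounded in $H^{1/2}$. The estimates of the terms with $F^1$ used only $\|F\|$ and are unchanged. For the other two terms, (4.1) and (3.1) give

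$$|\langle F_t,W\tilde\tau\rangle|\lesssim\epsilon[\tilde\tau]+\epsilon\bigl(\ell^{1/2}+\ell\|\tilde\tau'\|_\infty\bigr)\lesssim\epsilon^{3/2}+\epsilon^3/\delta^2,$$

$$|\langle F_\nu,T_\nu\mathcal Q(\tilde\tau,0)\rangle|\lesssim\|T_0\mathcal Q(\tilde\tau,0)\|_{H^{1/2}}\lesssim\epsilon^{3/2}.$$

All terms are $O(\epsilon^{3/2})$ when $\delta\ge\epsilon^{3/4}$. ∎

**Remark 1.** By Lemma 4.2, up to a negligible error the slip amount varies only on the scale $\ell$. For large $q$ this scale can be taken close to $\delta$, so the macro problem does not contain oscillations at the scale of the roughness.

**Corollary 4.4.** *Add $u\cdot\nabla u$ to the momentum equations of the resolved and macro problems, and keep the slip amount (2.5). If $\|g\|_{C^3}$ is sufficiently small, Theorem 4.3 holds for the weak solutions.*

*Proof.* See Section 7.3. ∎

### 4.4 The Concurrent Method

We now treat the method of [4, 20], in which the macro flow supplies Dirichlet data to the micro problems. Divide $\Gamma_0$ into arcs $I_n$ of length $\delta$, and let

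$$Y_n=\Omega_\epsilon\cap\{s\in2I_n,\ -\delta<r<2\epsilon\}.$$

Let $u$ be a macro flow whose slip amount lies in $[0,2\epsilon]$.

**Assumption 1.** The reconstructed data on $\partial Y_n$ are the boundary values of a field $\tilde u_n\in H^1(Y_n)^2$. This field equals $u$ in $\Omega_0$ and $\operatorname{curl}\psi_n$ in $S$, where $\psi_n\in X$ and $\sum_n\|\psi_n\|_{X(2I_n)}^2\lesssim\epsilon$.

One such reconstruction is the Fourier multiplier $\psi_n=-r\,\zeta\bigl(r(|\partial_s|+(\theta\epsilon)^{-1})\bigr)u_t$, the same for all $n$. Its energy is $O(\epsilon^{-1}\|u_t\|^2+\|u_t\|_{H^{1/2}}^2)=O(\epsilon)$.

One *update* proceeds as follows.

1. Solve for the Stokes flow $\chi_n\in\tilde u_n+H_0^1(Y_n)^2$.
2. Compute the averages $U_n$ of $\chi_n\cdot t$ and $V_n$ of $-\partial_\nu\chi_n\cdot t$ over $I_n$.
3. Let $\alpha_n$ be the point of $[\theta\epsilon/2,2\epsilon]$ nearest to $U_n/V_n$, or any point of this interval if $V_n=0$.
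4. Interpolate the $\alpha_n$ linearly between the midpoints of the arcs.

Because of the clipping in step 3, no lower bound on the wall shear is needed. The next lemma is a large-scale Lipschitz estimate of the kind proved for John domains in [13].

**Lemma 4.5.** *Let $h=\chi_n-u_\epsilon$ and $E_n=\|\nabla h\|_{L^2(Y_n)}$. Then*

$$\epsilon^{-1}\|h\|_{L^2(I_n)}+\|\nabla h\|_{L^2(I_n)}\lesssim\delta^{-1/2}E_n.$$

*Proof.* In $S\cap Y_n$ we have $h=\operatorname{curl}\Psi$ with $\Psi\in X$. Choose $\eta=1$ on $1.8I_n$ with support in $2I_n$, and $\eta_1=1$ on $1.2I_n$ with support in $1.6I_n$.

The field $z=h-PT(\eta\Psi)$ is a Stokes flow in $Y_n\cap\Omega_0$. It vanishes on $1.8I_n$, and its gradient is $O(E_n)$ in $L^2$. Regularity at the smooth wall gives $|\sigma(z)|\lesssim E_n/\delta$ on $1.6I_n$, for a suitable pressure constant. Testing the equation for $h$ gives

$$A(\eta\Psi,\eta_1^2\Psi)=-\langle\sigma(z)\nu,T(\eta_1^2\Psi)\rangle.$$

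Lemma 3.2 and (3.1) now imply $\|\eta_1\Psi\|_X\lesssim(\epsilon/\delta)^{1/2}E_n$. This bounds the trace of $h$.

Similarly, $h-PT(\eta_1\Psi)$ has gradient $O(E_n/\delta)$ pointwise near $I_n$ in $\Omega_0$. Hence $\nabla h$ is $O((\epsilon/\delta)^{1/2}E_n)$ in $L^2$ of the $\theta\epsilon$-neighborhood of $I_n$. Interior estimates on discs of radius $\theta\epsilon/2$ finish the proof. ∎

**Theorem 4.6.** *Under Assumption 1, the updated slip amount satisfies*

$$\|u_\epsilon-u_\alpha\|_{L^2(\omega)}\le C\epsilon\bigl(\delta+\sqrt{\epsilon/\delta}\bigr)$$

*for every admissible wall. The bound thus holds after every update, and at every fixed point of the iteration.*

*Proof.* Put $\gamma=\delta+\sqrt{\epsilon/\delta}$. Let $\Pi$ be the orthogonal projection onto functions that are constant on each $I_n$. Let $U,V,\bar\alpha$ be the step functions with values $U_n,V_n,\alpha_n$.

Dirichlet's principle gives $E_n\le\|\nabla(\tilde u_n-u_\epsilon)\|_{L^2(Y_n)}$, so $\sum E_n^2\lesssim\epsilon$ by Lemma 3.3. Let $f=-\partial_\nu w\cdot t$, computed from inside $\Omega_0$. Lemma 4.5 yields

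$$\|U-\Pi w_t\|\lesssim\epsilon\gamma,\qquad\|V-\Pi(\tau+f)\|\lesssim\gamma.$$

Use a filter with $K_-=0$ and $\ell=C_0\epsilon$. Every step function $\phi=\Pi\phi$ satisfies

$$\|\phi-K_\ell*\phi\|+\epsilon\|K_\ell*\phi\|_{H^1}\lesssim\sqrt{\epsilon/\delta}\,\|\phi\|. \tag{4.3}$$

Interior estimates for $u_\epsilon$ at scale $\epsilon$ give $\|f\|\lesssim1$. Since $f=-(\Lambda w)_t+\nu\cdot\partial_sw$, we also have $\|f\|_{H^{-1}}\lesssim\|w\|\lesssim\epsilon$. By duality, (4.3) gives $\|\Pi f\|\lesssim\gamma$ and $\|\Pi(m-\bar m)\|\lesssim\epsilon\gamma$.

Lemma 3.3, (3.2) and Lemma 4.1(1) give $\|w_t-\tau m\|\lesssim\epsilon^2/\delta$. Since $\tau$ varies by $O(\delta)$ on each arc, it follows that

$$\|V-\tau\|\lesssim\gamma,\qquad\|U-(\Pi\bar m)V\|\lesssim\epsilon\gamma.$$

By Lemma 4.2, $\Pi\bar m$ lies in the clipping interval. Hence $|U-\bar\alpha V|\le|U-(\Pi\bar m)V|$ pointwise, and so $\|\Pi w_t-\bar\alpha\tau\|\lesssim\epsilon\gamma$.

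Let $F$ be smooth. Each hat function has the same integral as the indicator of its arc, so $|\langle F_t\tau,\alpha-\bar\alpha\rangle|\lesssim\epsilon\delta$. Also $|\langle F_t,w_t-\Pi w_t\rangle|\lesssim\epsilon\delta$, and $|\langle F_\nu,w_\nu\rangle|\lesssim\epsilon^2$ by (3.1). Finally,

$$\|R_\alpha\tau-\alpha\tau\|=\|R_\alpha L(\alpha\tau)\|\lesssim\epsilon^2/\delta.$$

Insert these bounds and Lemma 3.3 into (3.3). ∎

## 5 A Lower Bound for Local Wall Laws

In this section $\Omega_0$ is the channel, with coordinates $x=s$ and $y=-r$, and $\omega=\{\frac14\le y\le\frac34\}$.

**Definition 5.1.** A *local wall law of radius $\delta$* assigns a bounded measurable $\alpha\ge0$ to each admissible wall, subject to two conditions.

1. The value $\alpha(x)$ depends only on the part of $\Omega_\epsilon$ over $(x-\delta,x+\delta)$.
2. Reflecting the wall in a vertical line reflects $\alpha$.

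No continuity or computability is required. Reflections generate translations, so a periodic wall receives a periodic slip amount. With $e_1$ the horizontal unit vector, define the optimal model error

$$\mathcal E(\epsilon,\delta)=\inf_{\text{laws of radius }\delta}\ \sup_{\Gamma_\epsilon}\ \max_{g\in\{e_1,\ \cos(2\pi x)e_1\}}\|u_\epsilon-u_\alpha\|_{L^2(\omega)}.$$

**Theorem 5.2.** *There are $c,C>0$, depending only on $\theta$, such that for all sufficiently small $\delta$ and $\epsilon/\delta$,*

$$c\Bigl(\epsilon^2+\frac{\epsilon^4}{\delta^3}\Bigr)\le\mathcal E(\epsilon,\delta)\le C\Bigl(\epsilon^2+\frac{\epsilon^4}{\delta^3}\Bigr).$$

The upper bound is Theorem 4.3 with $K_-=0$, $s_0=s$, and $\delta/15$ in place of $\delta$.

For the lower bound we compare effective slip lengths under uniform shear in a half-plane. These are $\beta=\langle e,Me\rangle$ for a wall and $\beta^N=\langle1,R_\alpha1\rangle$ for a slip amount. We derive an inequality for $\beta^N$ and then construct walls for which $\beta$ violates it.

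### 5.1 A Reflection Inequality

**Lemma 5.3.** *Let $\alpha_0,\alpha_1,\alpha_2$ be $p$-periodic, with $\alpha_0$ and $\alpha_2$ symmetric about $x=p/4$. Suppose that $\alpha_1=\alpha_2$ on $(-p/4,p/4)$ and $\alpha_1=\alpha_0$ on $(p/4,3p/4)$. Then*

$$\beta_0^N-2\beta_1^N+\beta_2^N\ge0.$$

*Proof.* The operator $L$ is twice the Dirichlet-to-Neumann operator of the Laplacian. Hence $p\beta^N$ is the maximum of

$$\int_{y=0}\Bigl(2v-\frac{v^2}{\alpha}\Bigr)dx-2\iint_{y>0}|\nabla v|^2$$

over scalar $p$-periodic $v$, with integrals over one period. Take a maximizer for $\alpha_1$, cut it along $x=\pm p/4$, and extend each half by even reflection. This gives trial functions for $\alpha_2$ and $\alpha_0$ whose values add up to $2p\beta_1^N$. ∎

### 5.2 Three Walls That Violate the Inequality

**Proposition 5.4.** *There are $c>0$ and $d\in(0,1/100)$ with the following property. For every small $\epsilon$ there are even admissible walls $\Gamma^0,\Gamma^1,\Gamma^2$ such that*

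- *$\Gamma^0$ is flat,*
- *$\Gamma^1$ equals $\Gamma^0$ outside $[-d,d]$,*
- *$\Gamma^2$ has period $1/2$ and equals $\Gamma^1$ over $[-\frac14,\frac14]$,*

*and their effective slip lengths satisfy $\beta_0-2\beta_1+\beta_2\le-c\,\epsilon^4$.*

*Proof.* We insert a wavy patch into a flat wall and tune the depth so that the patch does not change the slip length. We use the operators of Section 3 with range $\delta=d$. The number $d$ is fixed first, and then $\epsilon\to0$. Constants do not depend on $d$ unless marked by a subscript.

*Step 1: a wavy wall.* Put $\rho=(1+\theta)/2$, and choose $k\in[\frac12,1]$ with $k/\epsilon\in2\pi\mathbb Z$. In the variables $\hat x=x/\epsilon$ and $\hat y=\rho+y/\epsilon$, consider the wall $\hat y=a\cos k\hat x$ with $a$ small.

For this wall, $\epsilon^{-2}\mathcal Me$ is the restriction to the layer of the stream function $\Psi$ of the unit shear flow. The classical small-amplitude expansion (compare [16]) is

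$$\frac{\hat y^2}{2}-a\hat y\,\mathrm e^{-k\hat y}\cos k\hat x+a^2\Bigl(\frac14-k\hat y\Bigr)+a^2\Bigl(\frac14-\frac{k\hat y}{2}\Bigr)\mathrm e^{-2k\hat y}\cos2k\hat x.$$

This function is biharmonic, and its Cauchy data on the wall are $O(a^3)$ in $C^2$. By the energy estimate, it differs from $\Psi$ by $O(a^3)$ in $H^2$ of one period below $\hat y=2$. Above the crests, the horizontal mean of $\Psi$ is therefore

$$\tfrac12(\hat y-\hat y_0)^2+n,\qquad\hat y_0=O(a^2),\qquad n=\tfrac14a^2+O(a^3).$$

The number $n$ is the excess flux compared with a flat wall of the same slip length.

Let $\psi_*=\mathcal Qe$ for the wavy wall. It has period $2\pi\epsilon/k$. On functions with this period, (2.3) shows that $\kappa$ has norm $O_d(\epsilon^j)$ for every $j$. So $\psi_*-\mathcal Me$ is negligible. After fixing a small $a$ and adjusting $n$ by $o(1)$, we have

$$\int T_t\psi_*=\epsilon b_*,\qquad\int T_0\psi_*=\epsilon^2\bigl(\tfrac12b_*^2+n\bigr),\qquad \tfrac18a^2\le n\le a^2, \tag{5.1}$$

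with $b_*$ in a compact subset of $(\theta,1)$. By Lemma 4.1(2), $\|\psi_*\|_{X(I)}\lesssim\epsilon$ on arcs of length $\epsilon$. By (3.1), $\int_I|T\psi_*|\lesssim\epsilon^2$ on such arcs, and $|T_0\psi_*|\lesssim\epsilon^2$.

*Step 2: inserting the patch.* Let $\Gamma^0$ be the flat wall $r=\epsilon b$, where

$$b=b_*+\lambda\epsilon/d,\qquad|\lambda|\le C_1,$$

and $C_1$ is chosen in Step 3. Its solution is $\psi_0=\mathcal Q_0e=\frac12(\epsilon b-r)_+^2$. Let $\Gamma^1$ be the wavy wall over $|x|<d$ and the flat wall elsewhere, joined by vertical segments. This also determines $\Gamma^2$.

Take cutoffs at scale $\epsilon$. The first, $\eta_*$, is one on $|x|\le d-2\epsilon$ and zero on $|x|\ge d-\epsilon$. The second, $\eta_0$, is zero on $|x|\le d+\epsilon$ and one on $|x|\ge d+2\epsilon$. Put $\tilde\psi=\eta_*\psi_*+\eta_0\psi_0$. We claim that

$$|B_d(\tilde\psi,\phi)-\langle e,T\phi\rangle|\le C\epsilon^2 \tag{5.2}$$

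for every test function $\phi$ of $\Gamma^1$ that satisfies $\|\phi\|_{X(I)}\le\epsilon$ on all arcs of length $\epsilon$. Here $C$ is independent of $d$ and $C_1$ once $\epsilon$ is small.

To prove this, let $\varrho(x)$ be the distance to $\{\pm d\}$. Use cutoffs to split $\phi$ into three parts: one supported in $\varrho\le5\epsilon$, an inner part $\phi_*$ supported in $|x|\le d-4\epsilon$, and an outer part supported in $|x|\ge d+4\epsilon$. The velocity trace of each part has $L^1$ norm $O(\epsilon^2)$ on every arc of length $\epsilon$.

The first part has $X$-norm $O(\epsilon)$. Its pairings with $e$, and with the portion of $\tilde\psi$ cut off to $\varrho\le11\epsilon$, are $O(\epsilon^2)$. The rest of $\tilde\psi$ interacts with it only through $J$, and contributes at most $C\epsilon^2\sum_{j\ge1}\epsilon^2(j\epsilon)^{-2}\lesssim\epsilon^2$.

For the inner part, the equation for $\psi_*$ and the separation of supports give

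$$B_d(\tilde\psi,\phi_*)-\langle e,T\phi_*\rangle=-\iint J(x-x')\,T(\tilde\psi-\psi_*)(x')\cdot T\phi_*(x)\,dx'dx.$$

The tangential component of $T(\tilde\psi-\psi_*)$ is

$$\epsilon(b-b_*)\eta_0+\eta_0(\epsilon b_*-T_t\psi_*)+(\eta_*+\eta_0-1)T_t\psi_*.$$

The last two terms have integral $O(\epsilon^2)$ over every arc. So does the normal component, which is the derivative of a function bounded by $C\epsilon^2$. All these terms vanish within distance $\varrho(x)/2$ of a point $x$ in the support of $\phi_*$. Integrating by parts in $x'$, except in the first term, bounds the inner integral by

$$C\epsilon^2\varrho^{-2}+CC_1\epsilon^2(d\varrho)^{-1}.$$

Integration against $|T\phi_*|$ gives $C\epsilon^2+CC_1d^{-1}\epsilon^3\log(1/\epsilon)$. The outer part is treated in the same way, using

$$T_t(\tilde\psi-\psi_0)=\epsilon(b_*-b)\eta_*+\eta_*(T_t\psi_*-\epsilon b_*)+(\eta_*+\eta_0-1)\epsilon b.$$

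This proves (5.2).

By Lemma 4.1(2), we may apply (5.2), up to a constant factor, to $\phi=\mathcal Q_1F$ with $\|F\|_\infty\le1$ and to $\phi=\tilde\psi-\mathcal Q_1e$. The results are

$$\|T(\tilde\psi-\mathcal Q_1e)\|_{L^1}\lesssim\epsilon^2,\qquad\|\tilde\psi-\mathcal Q_1e\|_X\lesssim\epsilon.$$

Put $\xi=\mathcal Q_1e-\psi_0$. Let $Z=O(\epsilon^2)$ be the periodic primitive of $T_t\psi_*-\epsilon b_*$ with mean zero. We conclude that

$$\begin{aligned}T_t\xi&=(\eta_*Z)'-\frac{\lambda\epsilon^2}{d}\mathbf 1_{[-d,d]}+O_{L^1}(\epsilon^2),\\ T_0\xi&=\eta_*\bigl(T_0\psi_*-\tfrac12\epsilon^2b_*^2\bigr)+O_{L^2}(\epsilon^{5/2}).\end{aligned} \tag{5.3}$$

Since $\kappa$ has a smooth kernel, it follows that $\|\kappa T\xi\|=O_d(\epsilon^2)$.

*Step 3: tuning the depth.* By (3.2),

$$\beta_i=\langle e,Q_ie\rangle-\langle Q_ie,\kappa Q_ie\rangle+\langle\kappa Q_ie,M_i\kappa Q_ie\rangle. \tag{5.4}$$

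The field $Q_0e$ is constant, so $\kappa Q_0e=0$. Therefore

$$\beta_1-\beta_0=\int T_t\xi+O_d(\epsilon^4)=-2\lambda\epsilon^2+O(\epsilon^2).$$

Choose $C_1$, independent of $d$, so that this expression changes sign on $[-C_1,C_1]$.

The effective slip length increases with the fluid domain, and lowering a whole wall by a given distance increases it by that distance. Hence $\beta_1$ is continuous in $b$, and we can choose $\lambda$ with $\beta_1=\beta_0$. For this choice, $\int T_t\xi=O_d(\epsilon^4)$.

*Step 4: interaction of two patches.* By Lemma 4.1(3), $T\xi=O_d(\epsilon^5)$ in $L^2$ outside $[-14d,14d]$. The same lemma, applied on each half of the circle, gives

$$Q_2e=Q_0e+T\xi+T\xi(\cdot-\tfrac12)+O_d(\epsilon^5)\quad\text{in }L^2.$$

The last term of (5.4) is $O_d(\epsilon^5)$ for each wall. Hence

$$\beta_0-2\beta_1+\beta_2=-2\bigl\langle T\xi,\kappa T\xi(\cdot-\tfrac12)\bigr\rangle+O_d(\epsilon^5).$$

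The functions $\epsilon^{-2}\eta_*Z$ tend weakly to zero. By (5.1) and (5.3), every sequence $\epsilon\to0$ therefore has a subsequence along which, in distributions,

$$\epsilon^{-2}T_t\xi\to\mu,\qquad\epsilon^{-2}T_\nu\xi\to n_0\bigl(\mathbf 1_{[-d,d]}\bigr)'.$$

Here $n_0\ge a^2/8$. The measure $\mu$ has integral zero and is supported in $[-14d,14d]$. Its total variation is bounded independently of $d$.

For $|z|\le28d$, the kernel of $\kappa$ at $z+\frac12$ equals $-H(z)$, where $H(z)=2\pi/\cos^2(\pi z)$. Consequently,

$$\frac{\beta_0-2\beta_1+\beta_2}{2\epsilon^4}\to\iint H(x-x')\,d\mu(x)\,d\mu(x')-n_0^2\iint_{[-d,d]^2}H''(x-x')\,dx\,dx'.$$

We have $H(z)=2\pi+2\pi^3z^2+O(z^4)$ and $H''\ge4\pi^3$. Since $\mu$ has integral zero, the first term equals $-4\pi^3(\int x\,d\mu)^2+O(d^4)$. The limit is thus at most $Cd^4-16\pi^3n_0^2d^2$. For a small fixed $d$ this is below a negative constant that does not depend on the subsequence. ∎

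### 5.3 Combining the Estimates

*Proof of the lower bound in Theorem 5.2.* Fix a local wall law, and let $E$ be its worst-case error.

*The term $\epsilon^2$.* Take the flat wall $y=-\epsilon$ and $g=\cos(2\pi x)e_1$. The stream function is $\varphi_\epsilon(y)\cos2\pi x$, where

$$(\partial_y^2-4\pi^2)^2\varphi_\epsilon=0,\qquad\varphi_\epsilon(-\epsilon)=\varphi_\epsilon'(-\epsilon)=\varphi_\epsilon(1)=0,\qquad\varphi_\epsilon'(1)=1.$$

Thus $\varphi_\epsilon(0)=\frac12\epsilon^2\varphi_0''(0)+O(\epsilon^3)$. If $\varphi_0''(0)$ were zero, $\varphi_0$ would be a nonzero multiple of $\sinh2\pi y-2\pi y\cosh2\pi y$, which does not vanish at $y=1$.

Every macro flow has zero vertical velocity at $y=0$. So the first Fourier mode of the vertical error has size at least $c\epsilon^2$ there. This mode lies in the four-dimensional solution space of the same differential equation, on which all norms are equivalent. Hence $E\ge c\epsilon^2$. This proves the theorem when $\delta\ge\epsilon^{2/3}$.

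*The term $\epsilon^4/\delta^3$.* Assume $\delta<\epsilon^{2/3}$, and choose $p\in[8\delta,16\delta]$ with $1/p\in\mathbb N$. Apply Proposition 5.4 with $\epsilon/p$ in place of $\epsilon$. Shrink the three walls by the factor $p$ and repeat them periodically. The resulting walls are admissible, and

$$\beta_0-2\beta_1+\beta_2\le-cp(\epsilon/p)^4\le-c'\epsilon^4/\delta^3. \tag{5.5}$$

By Definition 5.1, their slip amounts satisfy the hypotheses of Lemma 5.3.

Take $g=e_1$, so that $\tau=1$. Let $\bar u_i$ and $\bar v_i$ be the mean horizontal velocities on $\Gamma_0$ of the resolved and macro flows. The mean error at height $y$ is $(1-y)(\bar u_i-\bar v_i)$, so $|\bar u_i-\bar v_i|\lesssim E$. Lemma 3.3 gives $\bar u_i=\beta_i+O(\epsilon^2)$. We may assume $E\le\epsilon$, and then $\bar v_i=O(\epsilon)$.

In the channel, the quadratic form $\int|\nabla P(v,0)|^2$ has symbol $1$ at frequency zero. At a nonzero frequency of modulus $k$, its symbol is

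$$\frac{k(\sinh2k-2k)}{\sinh^2k-k^2}=2k\bigl(1+O(\mathrm e^{-k})\bigr).$$

The macro flows are $p$-periodic. Moving the zero mode to the right-hand side of the macro equation and comparing quadratic forms gives

$$\bar v_i=(1-\bar v_i)\bigl(1+O(\mathrm e^{-1/p})\bigr)\beta_i^N.$$

Since $\mathrm e^{-1/p}\lesssim\epsilon$, we obtain $|\beta_i-\beta_i^N|\lesssim E+\epsilon^2$. Lemma 5.3 and (5.5) now imply $\epsilon^4/\delta^3\lesssim E+\epsilon^2\lesssim E$. ∎

## 6 Discussion and Outlook

A Navier wall law does not need periodicity or ergodicity once its slip amount may vary along the wall. Windows of width comparable to $\epsilon^{2/3}$ are sufficient for interior error $O(\epsilon^2)$ on every wall. For local wall laws they are also necessary. In particular, a reflection-invariant network that maps a fixed number of roughness elements to a slip amount has worst-case error of order $\epsilon$, however well it is trained.

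The results have limits. The micro domains must cover the wall, since an arbitrary wall can be altered wherever it is not inspected. We do not claim that the rate in Theorem 4.6 is sharp. The lower bound $\epsilon^2$ holds for every slip amount, but the lower bound $\epsilon^4/\delta^3$ is proved only for the laws of Definition 5.1, which do not use the macro flow as input. Finally, the proofs rely on a scalar stream function, and we leave three dimensions open.

## 7 Appendix

### 7.1 The Traction Operator

*Proof of Lemma 3.1.* In the half-plane, Fourier transformation gives $\Lambda=2|\partial_s|$ on both components. In the channel, the symbol differs from this by a bounded, exponentially decaying matrix.

In a planar domain, Green's representation formula [14, Section 2.3] equates the single layer potential of the traction with half the boundary velocity plus a double layer potential of that velocity. On smooth curves the double layer kernel is smooth. The single layer kernel is

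$$\frac1{4\pi}\Bigl(-\log|x-x'|\,I+\frac{(x-x')\otimes(x-x')}{|x-x'|^2}\Bigr).$$

On $\Gamma_0$ it differs by a smooth kernel from that of $(4|\partial_s|)^{-1}$, taken on the nonzero modes. Between different boundary components it is smooth.

With the pressure normalized, the traction is bounded in $H^{-1/2}$ by $C\|v\|_{H^{1/2}}$. Applying $4|\partial_s|$ to the formula shows that, in Cartesian components, $\Lambda-2|\partial_s|$ maps $H^{1/2}$ to $H^{1/2}$. Its bilinear form is symmetric on data with zero flux, and these data are the range of a projection with smooth rank-one complement. Duality and interpolation give boundedness on $L^2$.

Passing to the frame $(t,\nu)$ adds commutators of $|\partial_s|$ with smooth functions, which are bounded on $L^2$. ∎

### 7.2 Commutator Estimates

*Proof of Lemma 3.2.* Extend $\operatorname{curl}\psi$ by $PT\psi$. The resulting field $z$ is divergence-free with zero boundary values, so

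$$A(\psi,\psi)=2\int|D(z)|^2=\int|\nabla z|^2\ge\|\psi\|_X^2.$$

By Lemma 3.1, (2.3) and (3.1), the forms $A-B$ and $B-B_\delta$ have norms $O(\epsilon)$ and $O(\epsilon/\delta)$. This gives coercivity. Boundedness follows from the $H^{1/2}$ trace bound. It also suffices to prove the commutator estimate for $B$ and $B_\delta$.

Calderón's theorem [3], in its periodic form, states that the commutator of $|\partial_s|$ with a Lipschitz function $f$ has norm at most $C\|f'\|_\infty$ on $L^2$. It implies

$$\|\mathcal Lf-f\mathcal L\|_{L^2\to L^2}\lesssim\|f'\|_\infty\qquad\text{for }\mathcal L\in\{L,L_\delta\}. \tag{7.1}$$

To see this for $L_\delta$, expand $\zeta(z/\delta)$ in a Fourier series, whose coefficients are bounded in $\ell^1$ uniformly in $\delta$. Each mode conjugates the commutator for $L$ by a unitary multiplier. The term with $c_\delta$ is bounded by Schur's test.

By (3.1), $\|\nabla^2(f\psi)-f\nabla^2\psi\|_{L^2(S)}\lesssim[f]\|\psi\|_X$, which handles $a_S$. The boundary part of the commutator equals

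$$\langle(\mathcal Lf-f\mathcal L)T\psi,T\phi\rangle+\langle\mathcal L(f'T_0\psi),T_\nu\phi\rangle-\langle\mathcal LT_\nu\psi,f'T_0\phi\rangle.$$

The first term is controlled by (7.1) and (3.1). For the other two, interpolation between $L^2$ and $H^1$ in (3.1) gives

$$\|f'T_0\psi\|_{H^{1/2}}+\epsilon^{-1/2}\|f'T_0\psi\|\lesssim[f]\|\psi\|_X.$$

Now use $|\langle\mathcal Lv,v'\rangle|\lesssim\|v\|_{H^{1/2}}\|v'\|_{H^{1/2}}+\delta^{-1}\|v\|\|v'\|$. ∎

### 7.3 Stationary Navier–Stokes Flow

*Proof of Corollary 4.4.* Let $u_0$ now be the small smooth no-slip Navier–Stokes flow in $\Omega_0$, and define $F_0$ and $\tau$ from it. The number $c_1=\|\nabla u_0\|_\infty$ is small.

Let $w$ stand for either $u_\epsilon-u_0$ or $u_\alpha-u_0$. It solves the corresponding linear problem from the proof of Lemma 3.3, with the additional load

$$\phi\mapsto\int\mathcal N:\nabla\phi,\qquad\mathcal N=u_0\otimes w+w\otimes u_0+w\otimes w.$$

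Testing with $w$ removes the cubic term and gives $\|\nabla w\|_{L^2}\lesssim\epsilon^{1/2}$.

Let $z$ be the solution of the same linear problem with a boundary load $F$, where $\|F\|\lesssim1$. Then $\|\nabla z\|_{L^2}\lesssim\epsilon^{1/2}$, and its trace is $O(\epsilon)$ in $L^2(\Gamma_0)$. By the duality in (3.3) and interpolation, $P$ maps $L^2(\Gamma_0)$ into $H^{1/2}(\Omega_0)\subset L^4(\Omega_0)$. Together with Ladyzhenskaya's inequality in the layer and Caccioppoli's inequality in $\Omega_0$, this gives

$$\|z\|_{L^4}+\|\operatorname{dist}(\cdot,\Gamma_0)\nabla z\|_{L^2(\Omega_0)}\lesssim\epsilon.$$

Split $w=w^S+w^N$, where $w^S$ is the linear response to $F_0$. Then $\|w^S\|_{L^4}\lesssim\epsilon$ and

$$\|w^N\|_{L^4}\lesssim\|\mathcal N\|_{L^2}\lesssim(c_1+\epsilon^{1/2})\|w\|_{L^4}.$$

Hence $\|w\|_{L^4}\lesssim\epsilon$. Since $|u_0|\lesssim\operatorname{dist}(\cdot,\Gamma_0)$ in $\Omega_0$ and $u_0=0$ in the layer,

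$$|\langle F,w^N\rangle|=\Bigl|\int\mathcal N:\nabla z\Bigr|\lesssim\epsilon^2.$$

So the trace estimates of Lemma 3.3 remain valid.

In $\Omega_0$, the difference $u_\epsilon-u_\alpha$ solves the equations linearized at $u_0$, with a source that is the divergence of an $O(\epsilon^2)$ tensor in $L^2$. For small $c_1$ the adjoint no-slip problem is coercive and has the same regularity as the Stokes problem. Using its solution in (3.3) gives that identity up to $O(\epsilon^2)$. The estimate of $\mathcal I$ in Theorem 4.3 holds for any smooth $\tau$, and completes the proof. ∎
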